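# An Unconditional Dichotomy for Bounded-Variable Query Evaluation by Symmetric Plans

Claude

*Autonomous unpublished manuscript*

*Matrix Products, Linear Algebra, and Quotients*

**Abstract.** Nakamura and Uezato proved, under the Sparse MAX-3-SAT hypothesis, that the exponent in the naive $O(m^k)$ evaluation of $k$-variable sentences can be lowered only for $k\le3$ and for unary signatures. That hypothesis has since been refuted. We show that the same dichotomy holds, without any hypothesis, for *symmetric plans*. These are computations on sparse tables that can compare database elements only for equality and cannot create elements. They may use arbitrary aggregates, any number of steps, matrix products charged only for their inputs and outputs, and dense linear algebra in finitely many characteristics. For every $k\ge4$, one primitive positive $k$-variable sentence over one binary relation forces every such plan to build a table of size $\Omega(m^k)$. More generally, for non-unary signatures and plans whose products have at most $r$ factors, the optimal exponent is $k-1$ if $2\le k\le r+1$, and $k$ if $k\ge r+2$. For plans that have matrix products and may create elements by taking quotients, but have no other linear algebra, we prove the weaker bound $\Omega(m^{k/108})$.

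## 1 Introduction

A sentence of $k$-variable first-order logic ($\mathsf{FO}^k$) can be evaluated on a database of size $m$ in time $O(m^k)$, by computing one table per subformula. Nakamura and Uezato [18] lowered this exponent in three cases: unary signatures, $k=2$, and $k=3$. The last case uses matrix multiplication. In all other cases they proved the exponent optimal under the Sparse MAX-3-SAT hypothesis. Their bound already applies to the primitive positive fragment $\mathsf{PP}^k$, which has only $\exists$ and $\wedge$, with a hard sentence that depends on the saving $\varepsilon$.

Recent hyperclique algorithms [2, 7, 12] refute this hypothesis. In particular, the $(k-1)$-wise generalization of the matrix product can be computed polynomially faster than by brute force [2]; see [20, 21] for subsequent work on bounded-variable queries. So the boundary between three and four variables no longer has a lower bound behind it.

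The old and new algorithms differ in kind, however. Those of [18] are sequences of operations on whole relations, each of which commutes with isomorphisms. The algorithm of [2] writes the elements as digit strings and exchanges digits between them.

**Main Question.** *Which fragments of $\mathsf{FO}^k$ can be evaluated with tables of size $O(m^{k-\varepsilon})$ by isomorphism-invariant query plans that have matrix multiplication as a primitive?*

### 1.1 Our contribution

We answer this question for the plans defined in Section 2. They include relational algebra with grouping, arbitrary aggregates and recursion. A matrix product is charged only for the nonzero entries of its inputs and its output, so our lower bounds do not depend on how fast matrices can be multiplied. The *cost* of a plan is the size of its largest table.

**Theorem (Main Dichotomy; see Theorem 1).** *Fix $k\ge2$, a relational signature $\Sigma$, and a class $\mathcal F$ with $\mathsf{PP}^k[\Sigma]\subseteq\mathcal F\subseteq\mathsf{FO}^k[\Sigma]$. Consider symmetric plans with matrix products.*

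- *If $k\le3$ or $\Sigma$ is unary, every sentence of $\mathcal F$ has a plan of cost $O(m^{k-1})$.*
- *Otherwise, one fixed sentence of $\mathsf{PP}^k[\Sigma]$ has no plan of cost $o(m^k)$. This remains true if plans may use dense linear algebra in finitely many characteristics.*

The tractable cases are exactly those of [18]. The lower bound loses no factor $m^\varepsilon$, and it provides, for this model, the single hard sentence asked for in [18, Question 1]. We extend it in two directions.

- **Products of more factors.** With $r$-wise products as primitives, the boundary moves to $k=r+1$. Thus $(k-1)$-wise products are needed for any saving on $\mathsf{FO}^k$. No fixed $r$ saves more than one factor of $m$ over a non-unary signature.
- **Creating elements.** The hard structures above collapse if a plan may merge equivalent elements. With a second construction, we show that the exponent stays linear in $k$ even under arbitrarily iterated quotients (Theorem 2).

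These are lower bounds for restricted models. Plans cannot order, hash, sample or choose elements, and our hard structures are easy for unrestricted algorithms.

### 1.2 Related work

**Conditional bounds for bounded treewidth.** Bringmann and Slusallek [5] derived the exponent $k$ on dense structures from the hyperclique hypothesis. Bringmann and Gorbachev [4, Lemma 7.3] obtained it for fixed patterns on sparse structures, using clique embeddings. Their hypotheses concern combinatorial or listing algorithms, so they do not exclude a speedup by matrix multiplication. Our sentence packs several vertices into one variable, as in these works, and reuses a spare variable, as in [18]. Upper bounds for plans with matrix products are studied in [1].

**Unconditional bounds.** Our parity gadgets are a hypergraph form of those of Cai, Fürer and Immerman [6], and we handle aggregates by bijections, following Hella [15]. Leinders and Van den Bussche [16] duplicate elements to force quadratic intermediate results in relational algebra. Related indistinguishability arguments apply to matrix query languages [13] and symmetric circuits [11]. Defeating linear algebra by a gadget of another characteristic follows Dawar, Grädel and Pakusa [9]. The additional difficulty here is to reach the exact exponent on sparse inputs when the inner sum of a product is free. For the incomparable model of constant-depth circuits, see [8].

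**Choiceless computation.** Our quotient steps are modelled on the characterization of choiceless polynomial time [3] by iterated interpretations [14], and we use the support method of [3, 10]. We bound supports through a non-commutative central extension. We recall that such an extension also drives a separation of choiceless polynomial time from P announced by OpenAI in 2026. We have not checked that text, rely on no result from it, and claim no priority for the device.

### 1.3 Organization

Section 2 defines plans, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds of the dichotomy. Section 6 treats quotients, and Section 7 lists consequences and open problems.

## 2 Preliminaries

Structures are finite and relational. The *size* $m$ of a structure is its number of tuples plus its number of elements. Without isolated elements, this agrees with the measure of [18] up to a constant factor. Only the relations that occur in the sentence are given as input. Hidden constants may depend on the sentence and on the plan.

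**Tables.** Fix any set $\mathbb V$ of *values* that contains the integers and is closed under forming tuples. Values do not involve the elements of the input. A *table* over a universe $U$ is a map $T:U^a\to\mathbb V$. Its *size* is its number of nonzero entries. The input relations are tables with values 0 and 1.

**Contractions.** A *contraction* builds a new table from earlier ones by the rule

$$T(\bar x):=F\Big(\big\{\!\big\{\,(\mathrm{eq}(\bar x\bar y),\,T_1(\bar z_1),\dots,T_j(\bar z_j))\;:\;\bar y\in U^b\,\big\}\!\big\}\Big).$$

Here each $\bar z_i$ is a tuple of variables from $\bar x\bar y$, and $\mathrm{eq}$ records which positions hold equal elements. The map $F$ is an arbitrary function from multisets to values. The *fan-in* is the number of indices $i$ for which $\bar z_i$ contains a variable of $\bar y$.

- Fan-in 0 covers selections, joins, unions, differences and pointwise arithmetic.
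- Fan-in 1 adds projections and aggregates.
- Fan-in 2 adds sparse, rectangular and batched matrix products over any semiring.
- Fan-in $r$ adds $r$-wise products.

**Linear-algebra steps.** Such a step uses an algebraically closed field $\mathbb F$, a table $I(\bar x,\bar y)$, and $\mathbb F$-valued tables $M_i(\bar x,\bar y,\bar y')$. For each $\bar u$, the $M_i$ give square matrices indexed by $J_{\bar u}=\{\bar w:I(\bar u,\bar w)\ne0\}$. The step applies a function $f$ of one of two kinds to these matrices.

- The function returns a value and is invariant under simultaneous conjugation. Examples are the rank and the determinant. The result is a table on $\bar x$.
- The function returns a matrix and commutes with simultaneous conjugation. An example is the inverse, taken to be zero on singular matrices. The result is a table on $\bar x\bar y\bar y'$ that is zero outside the index sets.

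The step also builds the indicator table of $\{(\bar u,\bar w,\bar w'):\bar w,\bar w'\in J_{\bar u}\}$. In other words, it pays for its matrices as dense matrices. Some such charge is needed, since hypercliques are counted by the trace of a product of sparse matrices (cf. [17]).

**Quotient steps.** Such a step takes a table whose nonzero entries form an equivalence relation on a subset of $U^j$. It adds one new element for each class, and builds the table relating each tuple to its class. Earlier tables are extended by zero.

**Plans.** A *plan* repeatedly chooses its next step, or halts with an answer, as an arbitrary function of the nullary tables computed so far. It must halt on every input, but there is no bound on its length. An *$r$-plan* uses contractions of fan-in at most $r$. The other two kinds of step are allowed only when stated. The *cost* of a run is the largest size of any of its tables, including the input tables.

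By induction, automorphisms of the input extend to all created elements and preserve every table of the run.

## 3 The Dichotomy: Precise Statements and Technical Overview

**Theorem 1.** *Fix $k\ge2$ and $r\ge1$. Put $g=k-1$ if $k\le r+1$, and $g=k$ otherwise.*

**Upper bounds.** *Every $\mathsf{FO}^k$-sentence has an $r$-plan of cost $O(m^g)$. Over a unary signature it has a 1-plan of cost $O(m)$.*

**Lower bounds.** *If $k\ge3$, there is a $\mathsf{PP}^k$-sentence $\varphi_{k,r}$ over one binary relation such that every $r$-plan evaluating it has cost $\Omega(m^g)$ on an infinite family of structures. If $r\ge2$, the plan may also use linear-algebra steps, provided that some prime is not the characteristic of any field it uses.*

For signatures with a symbol of arity at least two, the optimal exponents are therefore as follows.

| | joins and aggregates ($r=1$) | matrix products ($r=2$) | $r\ge k-1$ |
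|---|---|---|---|
| $k=2$ | 1 | 1 | 1 |
| $k=3$ | 3 | 2 | 2 |
| $k\ge4$ | $k$ | $k$ | $k-1$ |

The Main Dichotomy is the case $r=2$. To transfer the lower bound to a symbol $R$ of larger arity, replace $E(x,y)$ by $R(x,y,\dots,y)$. The table for $R$ is a fan-in 0 contraction of the table for $E$.

**Theorem 2.** *For every $k\ge3$ there is a $\mathsf{PP}^k$-sentence $\psi_k$ over one binary relation such that every 2-plan with quotient steps evaluating it has cost $\Omega(m^{k/108})$ on an infinite family of structures.*

### 3.1 Technical overview

For Theorem 1 we compare two systems of linear equations on a complete hypergraph, one solvable and one not. They differ by a *defect*, which a change of coordinates can move to any hyperedge. We duplicate elements so that every entry of a cheap table omits some vertex of the hypergraph.

A matrix product involves three tables, so the defect can hide on a hyperedge containing three omitted vertices. On the other side, a sentence can test hyperedges of size three if it has a fourth variable. This is the source of the boundary at $k=4$.

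For Theorem 2, merging elements must not undo the duplication. We arrange that flipping the parity bits around a triangle is a commutator of automorphisms. Any object that notices many such flips then has a large orbit, however it was constructed.

### 3.2 Two tools

The first tool compares the two sides of a contraction piece by piece.

**Lemma 3.** *Apply the same contraction over universes $U$ and $U'$. Suppose that both are partitioned into cells, that the cells are paired off, and that $\bar u,\bar u'$ are assignments to $\bar x$. Suppose that for each choice of cells $C_1,\dots,C_b$ of $U$ there is a bijection $f:U\to U'$ such that:*

1. *$f$ maps each cell onto its partner, and $f(\bar u)=\bar u'$;*
2. *for all $\bar w\in C_1\times\dots\times C_b$, each input table has the same value under $(\bar u,\bar w)$ as its counterpart has under $(\bar u',f(\bar w))$.*

*Then the outputs at $\bar u$ and $\bar u'$ are equal.*

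*Proof.* A bijection preserves equality patterns. So each choice of cells contributes the same multiset on both sides, and $F$ receives the same argument. ∎

The second tool is a variant of the one-relation encoding of [18]. Let $D$ be a digraph with no walk of length two, whose vertices have *sorts* in $\{1,\dots,s\}$. Put $L=s+3$. Add a path of *markers* $p_0\to\dots\to p_L$, and give each vertex of sort $i$ edges to $p_{i+2}$ and $p_L$. Call the resulting digraph the *encoding* of $D$. Its size is linear in that of $D$ for fixed $s$.

**Lemma 4.** *For each $i$ there is a $\mathsf{PP}^2$-formula $\mathrm{Sort}_i(x)$, depending only on $i$ and $s$, that defines sort $i$ in every encoding.*

*Proof.* A walk that starts in $D$ has length at most $2+(L-3)<L$. So $p_j$ is the only vertex with an incoming walk of length $j$ and an outgoing walk of length $L-j$. Two variables suffice to say this. Let $\mathrm{Sort}_i(x)$ say that $x$ has edges to $p_{i+2}$ and to $p_L$. No marker has two out-neighbours, so this defines sort $i$. ∎

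## 4 Hardness for Symmetric Plans

In this section we prove the lower bounds of Theorem 1. Fix $k\ge3$ and $r\ge1$, and put $h=r+1$. Fix a prime $p$ that is not the characteristic of any field used by the plan.

### 4.1 The structures and the sentence

Let $V=[g]\times[h]$, and let $\mathcal E$ consist of all $h$-element subsets of $V$. The sets $H_i=\{i\}\times[h]$ belong to $\mathcal E$. For $v\in V$ put

$$L_v=\Big\{\xi\in\mathbb F_p^{\{e\in\mathcal E\,:\,v\in e\}}:\ \sum_e\xi(e)=0\Big\}.$$

A *translation* is a family $t=(t_v)\in\prod_vL_v$. Define $\partial t\in\mathbb F_p^{\mathcal E}$ by $(\partial t)_e=\sum_{v\in e}t_v(e)$. The coordinates of $\partial t$ always sum to zero.

For $n\ge1$ and $c\in\mathbb F_p^{\mathcal E}$, let $\mathbb A_c$ be the encoding of the following digraph.

- A *point* of sort $v$ is a triple $(v,a,\xi)$, with a *key* $a\in\mathbb Z_n$ and $\xi\in L_v$.
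- An *$e$-tuple* is a family $((v,a_v,\xi_v))_{v\in e}$ of points. It is a single element, with an edge to each of its points. It has sort $e$ if $\sum_{v\in e}\xi_v(e)=c_e$, and a dummy sort otherwise.

The universe does not depend on $c$, and $m=\Theta(n^h)$.

For $v\in H_i$ write $x_v$ for $x_i$, and define

$$\varphi_{k,r}:=\exists x_1\cdots\exists x_g\Big(\bigwedge_{i}\mathrm{Sort}_{H_i}(x_i)\wedge\bigwedge_{e\in\mathcal E}\theta_e\Big),$$

$$\theta_e:=\exists y\Big(\mathrm{Sort}_e(y)\wedge\bigwedge_{v\in e}\exists z\,\big(\mathrm{Sort}_v(z)\wedge E(y,z)\wedge E(x_v,z)\big)\Big).$$

A hyperedge meets at most $\min(g,h)\le k-1$ of the sets $H_i$. We may therefore take $y$ to be one of $x_1,\dots,x_k$ that is not free in $\theta_e$. Since $k\ge3$, we may take $z$ to be one of them other than $y$ and $x_v$. Hence $\varphi_{k,r}\in\mathsf{PP}^k$. The sentence does not depend on $n$ or $p$.

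The variables $x_1,\dots,x_g$ select one point of each sort $v$, and $\theta_e$ tests the equation of $e$ on these points. So $\mathbb A_c\models\varphi_{k,r}$ if and only if $c=\partial t$ for some translation $t$.

From now on, fix $c$ with $\sum_ec_e=1$, and put $\mathbb A=\mathbb A_0$ and $\mathbb B=\mathbb A_c$. The sentence is true in $\mathbb A$ and false in $\mathbb B$.

### 4.2 Moving the defect

The *support* of a point of sort $v$ is $\{v\}$, that of an $e$-tuple is $e$, and that of a marker is empty. The support of a tuple of elements is the union of their supports.

A translation $t$ permutes the universe by adding $t_v$ to the last component of each point of sort $v$, including the points inside $e$-tuples. Its effect on an element depends only on its restriction to the support of that element. The translations in $\Gamma=\ker\partial$ are automorphisms of both structures.

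For $S\subsetneq V$, call $t$ *good for $S$* if $(\partial t)_e=c_e$ for all $e\subseteq S$. It is then good for every subset of $S$.

**Lemma 5.** *Let $S\subsetneq V$, and let $t$ be good for $S$.*

1. *Given at most $h$ proper subsets of $V$, one of which contains $S$, there is a translation that is good for all of them and agrees with $t$ on $S$.*
2. *If $t'$ is also good for $S$, then $t'-t$ agrees on $S$ with an element of $\Gamma$.*

*Proof.* Suppose that $d\in\mathbb F_p^{\mathcal E}$ has coordinate sum zero and vanishes on all $e\subseteq S$. We claim that $d=\partial s$ for a translation $s$ that vanishes on $S$.

By linearity it suffices to treat $d=\mathbf 1_e-\mathbf 1_{e'}$ with $e,e'\not\subseteq S$. Choose $v\in e\setminus S$, $v'\in e'\setminus S$, and a hyperedge $e''$ containing both. Let $s$ be the sum of $\mathbf 1_e-\mathbf 1_{e''}\in L_v$ and $\mathbf 1_{e''}-\mathbf 1_{e'}\in L_{v'}$. This proves the claim.

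For (1), choose one vertex outside each given set, and a hyperedge $e$ containing all the chosen vertices. Apply the claim to $d=c-\mathbf 1_e-\partial t$. Then $\partial(t+s)=c-\mathbf 1_e$, and $e$ lies in none of the given sets. For (2), apply the claim to $d=\partial(t'-t)$ and take $t'-t-s$. ∎

### 4.3 Contractions

Suppose that a plan has cost less than $n^{|V|}$ on both $\mathbb A$ and $\mathbb B$. Shifting the keys of each sort $v$ separately gives a group $\mathbb Z_n^V$ of automorphisms. It acts freely on the tuples with support $V$. Therefore

$$\text{every table of either run vanishes on all tuples with support }V.\tag{1}$$

Call two tables $T^{\mathbb A}$ and $T^{\mathbb B}$ *matched* if $T^{\mathbb A}(\bar u)=T^{\mathbb B}(t\bar u)$ whenever $\bar u$ has proper support and $t$ is good for that support.

The input relations are matched. Indeed, translations preserve the edges from $e$-tuples to points, and a translation that is good for $e$ preserves the sorts of $e$-tuples when passing from $\mathbb A$ to $\mathbb B$.

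**Lemma 6.** *Under (1), a contraction of fan-in at most $r$ maps matched tables to matched tables.*

*Proof.* Let $\bar u$ have support $S\ne V$, and let $t$ be good for $S$. Take as cells the orbits of the group of all translations, each paired with itself. Fix a cell for each variable of $\bar y$. This fixes the support of every argument $\bar z_i$.

Consider $S$ together with the proper supports among the at most $r$ arguments that involve $\bar y$. These are at most $h$ sets. By Lemma 5(1), some $t'$ is good for all of them and satisfies $t'\bar u=t\bar u$.

Arguments with proper support keep their values under $t'$, because the tables are matched. Arguments with support $V$ have value zero on both sides, by (1). So Lemma 3 applies with $f=t'$. ∎

### 4.4 Linear algebra

**Lemma 7.** *Let $h\ge3$. Under (1), a linear-algebra step in characteristic other than $p$ maps matched tables to matched tables.*

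*Proof.* Let $\bar u$ have support $P\ne V$, and let $t$ be good for $P$. Let $J^{\mathbb A}$ and $J^{\mathbb B}$ be the index sets at $\bar u$ and at $t\bar u$.

Split both sets into parts $J_\sigma$ according to the tuple $\sigma$ of cells of an index. Let $S_\sigma$ be the union of $P$ with the support of the indices in these cells. If $S_\sigma=V$, both parts are empty. Otherwise, any translation that is good for $S_\sigma$ and agrees with $t$ on $P$ maps $J^{\mathbb A}_\sigma$ onto $J^{\mathbb B}_\sigma$. Discard the empty parts. The step builds the table of all pairs of indices, so (1) gives $S_\sigma\cup S_{\sigma'}\ne V$ for all remaining $\sigma,\sigma'$.

Let $\Gamma_0$ consist of the elements of $\Gamma$ that vanish on $P$. It permutes each part and commutes with the matrices. It is an abelian $p$-group, so $\mathbb F^{J_\sigma}$ is a direct sum of eigenspaces $W_{\sigma,\chi}$, one for each character $\chi$ of $\Gamma_0$. The translations just described map $W^{\mathbb A}_{\sigma,\chi}$ onto $W^{\mathbb B}_{\sigma,\chi}$.

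We define a linear isomorphism $\Phi:\mathbb F^{J^{\mathbb A}}\to\mathbb F^{J^{\mathbb B}}$ one character at a time. For a character $\chi$ that occurs, fix $\rho$ with $W^{\mathbb A}_{\rho,\chi}\ne0$. Fix also a translation $t_0$ that is good for $S_\rho$ and agrees with $t$ on $P$. On $W^{\mathbb A}_{\sigma,\chi}$, let $\Phi$ act as any translation that is good for $S_\rho\cup S_\sigma$ and agrees with $t_0$ on $S_\rho$.

Such a translation exists by Lemma 5(1). By Lemma 5(2), two choices differ on $S_\rho\cup S_\sigma$ by some $\gamma\in\Gamma$ that vanishes on $S_\rho$. This $\gamma$ lies in $\Gamma_0$ and acts trivially on $W^{\mathbb A}_{\rho,\chi}$, so $\chi(\gamma)=1$. Hence $\Phi$ does not depend on the choice.

Let $M$ be any matrix on $J^{\mathbb A}$ that commutes with $\Gamma_0$. We claim that its blocks satisfy

$$(\Phi M\Phi^{-1})_{\sigma\sigma'}=t'\,M_{\sigma\sigma'}\,t'^{-1}\tag{2}$$

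for every $t'$ that is good for $S_\sigma\cup S_{\sigma'}$ and agrees with $t$ on $P$.

By Lemma 5(2), the right side is the same for all such $t'$. We may therefore check (2) with a different $t'$ for each character $\chi$. Since $h\ge3$, Lemma 5(1) gives a $t'$ that agrees with $t_0$ on $S_\rho$ and is good for all three of

$$S_\rho\cup S_\sigma,\qquad S_\rho\cup S_{\sigma'},\qquad S_\sigma\cup S_{\sigma'}.$$

Then $\Phi$ acts as $t'$ on both $W^{\mathbb A}_{\sigma,\chi}$ and $W^{\mathbb A}_{\sigma',\chi}$, which proves (2).

The inputs are matched, so (2) gives $\Phi M_i^{\mathbb A}\Phi^{-1}=M_i^{\mathbb B}$ for all $i$. A function of the first kind therefore returns equal values. A function of the second kind returns matrices with $N^{\mathbb B}=\Phi N^{\mathbb A}\Phi^{-1}$, and (2) for $M=N^{\mathbb A}$ says that they are matched on the index sets. Outside the index sets, which correspond because $I$ is matched, both outputs vanish. The table of index pairs is matched by Lemma 6. ∎

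*Proof of the lower bounds in Theorem 1.* Suppose that the cost is less than $n^{|V|}$ on both structures. Matched nullary tables are equal. By induction, using Lemmas 6 and 7, the two runs perform the same steps and produce matched tables. They return the same answer, which is a contradiction. So for every $n$, one of the two structures has cost at least $n^{gh}=\Omega(m^g)$. ∎

## 5 Matching Upper Bounds

The running times in the tractable cases of the Main Dichotomy are due to [18]. Here we only need to bound table sizes.

*Proof of the upper bounds in Theorem 1.* Over a unary signature, first record the atomic type of each element. The multiset of these types determines the structure up to isomorphism, so one contraction of fan-in 1 decides the sentence. For $g=k$, use the naive algorithm, which has fan-in 1.

Now let $k\le r+1$, and write $\forall$ as $\neg\exists\neg$. For each subformula $\exists y\,\theta$ we inductively build its truth table on the other $k-1$ variables $\bar x$.

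The formula $\theta$ is a Boolean combination of equalities, relational atoms and quantified subformulas. Equalities are read from $\mathrm{eq}$. Call a relational atom *wide* if it contains all $k$ variables. Every other constituent has at most $k-1$ free variables. For each variable, build one table on the remaining variables that lists the truth values of the constituents in which it is not free. These $k$ tables have size $O(m^{k-1})$, and only $k-1$ of them involve $y$.

Let $\theta^0$ be $\theta$ with its wide atoms replaced by false. Then

$$\#\{y:\theta\}=\#\{y:\theta^0\}+\sum_y\big([\theta]-[\theta^0]\big),$$

where brackets denote truth values. The first term is a contraction of fan-in $k-1$. The $k$-ary table $[\theta]-[\theta^0]$ is a contraction of fan-in 0. It has size $O(m)$, since it vanishes unless a wide atom holds. Summing it over $y$ has fan-in 1. Testing whether the total is positive gives the required truth table. ∎

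## 6 Hardness for Plans That Create Elements

In this section we prove Theorem 2. The notions of support and goodness are defined afresh.

### 6.1 The structures and their automorphisms

We work over $\mathbb F_2$ with the complete graph on $[k]$. Let $n=2^d$ with $d\ge1$. For $c\in\mathbb F_2^k$, encode the following digraph.

- For an edge $e$, an element of sort $e$ consists of a key $x_\tau\in\mathbb F_2^d$ for each triangle $\tau\supset e$, and a bit $\xi_e$.
- For a vertex $v$, an element of sort $v$ consists of a key $x_\tau$ for each triangle $\tau\ni v$, and bits $(\xi_e)_{e\ni v}$ with sum $c_v$. For each $e\ni v$, it has an edge to its restriction of sort $e$.

Let $\mathbb A$ be the structure for $c=0$, and $\mathbb B$ the structure for $c=(1,0,\dots,0)$. Both have size $m=O(n^{k^2/2})$. Define

$$\psi_k:=\exists x_1\cdots\exists x_k\Big(\bigwedge_v\mathrm{Sort}_v(x_v)\wedge\bigwedge_{e=\{v,w\}}\exists y\,\big(\mathrm{Sort}_e(y)\wedge E(x_v,y)\wedge E(x_w,y)\big)\Big),$$

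where $y$ is one of the $k$ variables other than $x_v$ and $x_w$. The all-zero elements witness $\psi_k$ in $\mathbb A$. It fails in $\mathbb B$, because summing the vertex equations counts each bit twice.

Let $D$ be the Heisenberg group of all maps

$$(x,\xi)\mapsto(x+\alpha,\ \xi+\langle\beta,x\rangle+\delta)$$

on $\mathbb F_2^d\times\mathbb F_2$. For each triangle $\tau$, let a copy $D_\tau$ act on both structures. It shifts the key $x_\tau$ by $\alpha$, and adds $\langle\beta,x_\tau\rangle+\delta$ to the bits of the edges of $\tau$.

An element that holds one of these bits also holds $x_\tau$. A vertex lies on zero or two edges of $\tau$, so the vertex equations are preserved. Different copies commute. Hence $G=\prod_\tau D_\tau$ acts by automorphisms.

Let $\zeta_\tau\in D_\tau$ be the element with $\alpha=\beta=0$ and $\delta=1$. These elements generate a central subgroup $Z$ of $G$. An element $\zeta\in Z$ adds to the bits a vector $\partial\zeta$, the sum of the edge sets of its triangles.

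For an element or tuple $u$ of either run, define

$$\operatorname{supp}(u)=\{\tau:\zeta_\tau u\ne u\}.$$

Supports are constant on $G$-orbits, and the support of a tuple is the union of the supports of its entries.

**Lemma 8.** *The $G$-orbit of $u$ has size at least $n^{|\operatorname{supp}(u)|/2}$.*

*Proof.* Let $H$ be the stabilizer of $u$. Choose a random linear functional on $Z$ that vanishes on $H\cap Z$. For each $\tau\in\operatorname{supp}(u)$, it takes the value 1 on $\zeta_\tau$ with probability $1/2$. Fix such a functional $\lambda$ that does so for at least half of these $\tau$.

The commutator of two elements of $D_\tau$ is $\zeta_\tau^{\langle\beta,\alpha'\rangle+\langle\beta',\alpha\rangle}$. So $\lambda$ applied to commutators is an alternating form on the vector space $G/Z$, of rank at least $d\,|\operatorname{supp}(u)|$.

Commutators of elements of $H$ lie in $H\cap Z$, so $HZ/Z$ is totally isotropic. Its codimension is therefore at least half the rank. This gives $[G:H]\ge2^{d|\operatorname{supp}(u)|/2}$. ∎

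Call $u$ *small* if $|\operatorname{supp}(u)|<k^3/108$. Suppose that a plan has cost less than $n^{k^3/216}$ on both structures. By Lemma 8,

$$\text{every nonzero entry of every table lies at a small tuple.}\tag{3}$$

Every element occurs in a nonzero entry of some table, so every element is small.

### 6.2 Frames

Let $S$ be a set of triangles, and let $\Gamma_S$ be the span of the edge sets of the triangles outside $S$. Call a vertex $a$ *good for $S$* if

$$\Pr_{w,w'}\big[\{a,w,w'\}\in S\big]<1/6,$$

where $w,w'\in[k]$ are independent and uniform. The average of this probability over $a$ is $6|S|/k^3$. So every union of three supports of small tuples has a good vertex.

Write $[aw]$ for the unit vector of the edge $\{a,w\}$, with $[aa]=0$. A *frame* is a vector $t$ of edge bits that satisfies all the vertex equations of $\mathbb B$ but one. The exceptional vertex is its *defect*. For example, $[1a]$ is a frame with defect $a$. A frame is *good for $S$* if its defect is. Two frames with the same defect differ by a sum of triangles, that is, by some $\partial\zeta$.

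**Lemma 9.** *For each $S$ there is an equivalence relation $\sim_S$ on the frames good for $S$, with the following properties.*

1. *If $S'\subseteq S$, then $t\sim_St'$ implies $t\sim_{S'}t'$.*
2. *Each class contains a frame with any prescribed defect that is good for $S$.*
3. *If $t$ and $t'$ have defects $a$ and $b$, then $t\sim_St'$ if and only if $t+t'+[aw]+[wb]\in\Gamma_S$ for more than $2/3$ of all $w$. For $a=b$ this means $t+t'\in\Gamma_S$.*

*Proof.* Let $a$ and $b$ be good for $S$. If neither $\{a,w,w'\}$ nor $\{b,w,w'\}$ belongs to $S$, then

$$[aw]+[wb]\equiv[aw']+[w'b]\pmod{\Gamma_S}.$$

This includes the cases where some of the vertices coincide. The congruence thus holds with probability greater than $2/3$. A collision probability is at most the largest probability of an outcome. So a unique coset $\pi_S(a,b)$ of $\Gamma_S$ contains $[aw]+[wb]$ for more than $2/3$ of all $w$.

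Define $t\sim_St'$ by $t+t'\in\pi_S(a,b)$. This is (3), and (1) follows because $\Gamma_S\subseteq\Gamma_{S'}$. The relation is reflexive and symmetric. Three sets of density greater than $2/3$ intersect, so $\pi_S(a,b)+\pi_S(b,b')=\pi_S(a,b')$, which gives transitivity. For (2), add to $t$ a vector $[aw]+[wb]$ that lies in $\pi_S(a,b)$. ∎

### 6.3 Comparing the runs

We maintain a *correspondence* between the two runs. To each element $u$ on the $\mathbb A$-side and each frame $t$ good for $\operatorname{supp}(u)$, it assigns an element $t\cdot u$ on the $\mathbb B$-side. For every $S$, all frames $t,t'$ good for $S$, and all $u$ with support inside $S$, we require:

- **(C1)** The map $u\mapsto t\cdot u$ is a bijection between the elements with support inside $S$ on the two sides. It commutes with $Z$ and preserves the values of all tables.
- **(C2)** $(t+\partial\zeta)\cdot u=\zeta(t\cdot u)$ for all $\zeta\in Z$.
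- **(C3)** If $t\sim_St'$, then $t\cdot u=t'\cdot u$.

By (C1), these maps preserve supports. Their inverses satisfy the same three conditions.

**The input.** Let $t\cdot u$ add $t$ to the bits of $u$, and let it fix the markers. An element of sort $v$ or $e$ has as its support all triangles containing $v$ or $e$, respectively. The vertex $v$ is not good for the former set, since $(k-1)(k-2)/k^2>1/6$. So a good frame satisfies the equation at $v$, and (C1) and (C2) follow.

For (C3), it suffices to take $S=\operatorname{supp}(u)$. Lemma 9(3) provides at least three vertices $w$. Choose $w\ne v$ if $u$ has sort $v$, and $w\notin e$ if it has sort $e$. Then both $[aw]+[wb]$ and $\Gamma_S$ vanish on the edges whose bits $u$ holds. So $t$ and $t'$ agree on those edges.

**Contractions.** Take the $Z$-orbits as cells. By Lemma 9(2), (C3) and (C2), the cell of $t\cdot u$ does not depend on $t$. By (C1), this pairs off the cells of the two sides, preserving their sizes and supports.

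Let $t$ be good for $\operatorname{supp}(\bar u)$. If $\bar u$ is not small, both outputs vanish by (3). Otherwise, fix cells for $\bar y$. Let $S$ be the union of $\operatorname{supp}(\bar u)$ and the supports of the small arguments involving $\bar y$. There are at most two such arguments, so $S$ has a good vertex. By Lemma 9(2), some frame $t'\sim_{\operatorname{supp}(\bar u)}t$ is good for $S$.

Let $f$ act as $t'$ on the cells with support inside $S$, and as any bijection onto the partner on each other cell. Then $f(\bar u)=t\cdot\bar u$ by (C3). Small arguments keep their values by (C1), and the others vanish on both sides by (3). Lemma 3 shows that the new table is preserved.

**Quotients.** Let $C$ be a class of the equivalence relation $Q^{\mathbb A}$. Then $\operatorname{supp}(C)\subseteq\operatorname{supp}(\bar u)$ for every $\bar u\in C$. Given a frame $t$ good for $\operatorname{supp}(C)$, choose $\bar u\in C$ and a frame $t'\sim_{\operatorname{supp}(C)}t$ that is good for $\operatorname{supp}(\bar u)$. This is possible by (3) and Lemma 9(2). Define $t\cdot C$ to be the $Q^{\mathbb B}$-class of $t'\cdot\bar u$.

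To see that this is well defined, take two choices $(\bar u_1,t_1)$ and $(\bar u_2,t_2)$. Choose a vertex $b$ good for $\operatorname{supp}(\bar u_1\bar u_2)$. Replace each $t_i$ by a $\sim_{\operatorname{supp}(\bar u_i)}$-equivalent frame with defect $b$. By (C3), this does not change $t_i\cdot\bar u_i$.

We still have $t_1\sim_{\operatorname{supp}(C)}t_2$. By Lemma 9(3), $t_2=t_1+\partial\zeta$, where $\zeta$ is a product of elements $\zeta_\tau$ that fix $C$. Hence $\zeta\bar u_2\in C$ and

$$t_2\cdot\bar u_2=t_1\cdot\zeta\bar u_2.$$

Since $t_1$ preserves $Q$, this tuple is equivalent to $t_1\cdot\bar u_1$, as required.

Conditions (C2) and (C3), and commutation with $Z$, now follow from the definition and the same properties for $\bar u$. An element $\zeta$ fixes $C$ exactly when $(\bar u,\zeta\bar u)\in Q^{\mathbb A}$, and $t'$ preserves this condition. So $t\cdot C$ has the same support as $C$. The same construction applied to the inverse maps therefore gives an inverse.

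Finally, if $t$ is good for $\operatorname{supp}(\bar u)$, it sends the class of $\bar u$ to the class of $t\cdot\bar u$. So the new table is preserved, and (C1) holds.

*Proof of Theorem 2.* If the cost is less than $n^{k^3/216}$ on both structures, the correspondence persists through every step. By (C1) with $S=\emptyset$, all nullary tables agree. The runs therefore take the same steps and return the same answer, a contradiction. So for every $d$, one of the two structures has cost at least $n^{k^3/216}=\Omega(m^{k/108})$. ∎

## 7 Further Consequences and Open Problems

### 7.1 Graph homomorphisms and self-joins

A $\mathsf{PP}^k$-sentence over one binary relation expresses the existence of a homomorphism from a fixed digraph of treewidth at most $k-1$; see [18]. For $k\ge4$, Theorem 1 thus gives one such digraph whose homomorphism problem costs $\Omega(m^k)$ for 2-plans. The hard targets are acyclic and have out-degree at most five. Their number of vertices is $\Theta(m)$, so the bound also holds when size is measured by vertices.

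Giving each atom of the sentence its own copy of $E$ yields a hard self-join-free sentence over a fixed finite signature. For symmetric plans, this settles the self-join-free variant of the $k\ge4$ bound left open in [18].

### 7.2 The exact effect of quotients

We have not optimized the constant in Theorem 2, and we do not know whether quotients can lower the worst-case exponent at all.

**Question 1.** For $k\ge4$, does some $\mathsf{FO}^k$-sentence require cost $m^{k-o(1)}$ for 2-plans with quotient steps?

### 7.3 Dependence on the formula

Our bounds concern table sizes and hold for plans of any length. For the tractable case $k=3$, Uezato and Nakamura [19] showed that translation into the calculus of relations requires exponential size.

**Question 2.** Restrict 2-plans to Boolean tables, with only Boolean operations and existential quantification. Must plans of cost $O_\varphi(m^{3-\varepsilon})$ for $\mathsf{FO}^3$-sentences $\varphi$ have length exponential in $|\varphi|$ in the worst case?
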